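# On finite convergence of the active signature method with ray steps for convex abs-quadratic problems under LIKQ

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quadratic Constrained Active Signature Method (QCASM) of Kannan, Kreimeier and Walther minimizes an abs-quadratic function under piecewise linear constraints. Their main theorem states that it reaches a global minimizer in finitely many iterations if the problem is convex, the feasible set is compact, and the linear independence kink qualification (LIKQ) holds at all feasible points. As printed, this is false: the linear system defining the step can be unsolvable, and the method then returns an error. We give an elementary proof that this is the only obstruction. Under the same assumptions, every run that avoids the error ends at a global minimizer after finitely many iterations. If the error exit is replaced by the customary step along a ray, then every run does. The proof treats kinks and inequalities alike and rests on two facts of linear algebra. It covers singular Hessians, ties and steps of length zero.

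**Keywords** Nonsmooth optimization · Active signature method · Abs-quadratic form · Finite convergence

## 1 Introduction and survey

Maximizing revenue under piecewise linear demand leads to objectives that are quadratic in the prices and in absolute values of affine expressions. Kannan et al. (2025), cited below as KKW, designed QCASM for such problems. The subject of this note is their convergence result, Theorem 3.6.

**Active signature methods** QCASM extends the methods of Griewank and Walther (2018) and Kreimeier et al. (2025). Those treat piecewise linear problems with an added positive definite quadratic term, so their subproblems always have solutions. KKW assume only convexity and argue on two levels. Within one polyhedron of the piecewise linear structure they appeal to active set theory. To pass between polyhedra, and to stop, they use KKT conditions on all neighboring polyhedra. Their proof also asserts that the linear systems are always solvable and that the step after dropping a constraint has positive length. Both assertions can fail (Sect. 4).

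**Related ideas** Several of our ingredients are known. Splitting switching variables into complementary parts, and translating LIKQ accordingly, is due to Hegerhorst-Schultchen et al. (2020); Lemma 3.1 is a version of one implication of their Theorem 4.1. Counting working sets, and observing that the search direction leaves a constraint just dropped, are classical for strictly convex quadratic programs (Nocedal and Wright 2006, Sect. 16.5). For nonsingular reduced Hessians, the direction after further additions is described by Arnström and Axehill (2020, Corollary 3). Ray steps are the standard remedy for singular Hessians; see Sect. V of the same paper. We prove everything we use, apart from the Lagrange multiplier rule for linear equations.

**Contributions:** We work under the assumptions of KKW: convexity, compactness and LIKQ.

- **A one-level proof.** Kinks and inequalities are collected in a single working set. The proof of Theorem 3.3 then needs no inner convergence theorem, no comparison of neighboring polyhedra and no nonsmooth optimality theory.
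- **The exact scope of the printed statement.** It holds for a given problem if and only if the linear system is solvable at every feasible starting point (Corollary 3.4). With ray steps, this condition is not needed.

Section 2 states the problem, Sect. 3 contains the method and the proof, Sect. 4 gives three examples, and Sect. 5 concludes.

## 2 Problem formulation

Let $q$ be a polynomial of degree at most two in $(x,z)\in\mathbb R^n\times\mathbb R^s$, and let $L,M\in\mathbb R^{s\times s}$ be strictly lower triangular. Problem (13) of KKW reads

$$
\begin{aligned}
\min\ q(x,z)\quad\text{s.t.}\quad &G(x,z,|z|)=0,\qquad H(x,z,|z|)\le 0,\\
&z=c+Zx+Mz+L|z|,
\end{aligned}\tag{1}
$$

where

$$G(x,z,r)=g+Ax+Bz+Cr\in\mathbb R^m,\qquad H(x,z,r)=h+Dx+Ez+Fr\in\mathbb R^p.$$

The last equation in (1) determines $z=z(x)$ recursively as a Lipschitz function. We write $f(x)=q(x,z(x))$ and denote the feasible set by $\mathcal F\subset\mathbb R^n$. As usual, convexity of $f$ on $\mathcal F$ includes convexity of $\mathcal F$; see Example 4.3.

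The kinks are indexed by a set $K\subset\{1,\dots,s\}$ outside of which the columns of $L,C,F$ vanish. KKW use $K=\{1,\dots,s-1\}$ in LIKQ and in their optimality test. A variable $z_k$ with $k\notin K$ is never restricted in sign, and for it we read $|z_k|$ as $z_k$ and $\operatorname{sgn}z_k$ as $1$.

The signatures of a feasible point are $\sigma(x)=\operatorname{sgn}z(x)$ and $\omega(x)=\operatorname{sgn}H(x,z(x),|z(x)|)$. For any signature $\sigma$, put $\Sigma=\operatorname{diag}(\sigma)$ and

$$(\tilde c,\tilde Z,\tilde L)=(I-M-L\Sigma)^{-1}(c,Z,L).$$

Then

$$z=c+Zx+Mz+Lr\iff z=\tilde c+\tilde Zx+\tilde L(r-\Sigma z).\tag{2}$$

**Definition 2.1 (LIKQ)** Let $x\in\mathcal F$ and $\sigma=\sigma(x)$. Let $P_\alpha$ select the components $k$ with $\sigma_k=0$, and $P_{\mathcal I}$ the components $l$ with $\omega_l(x)=0$. LIKQ holds at $x$ if the following matrix has full row rank:

$$
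\mathcal J_\sigma=\begin{bmatrix}A+(B|\Sigma|+C\Sigma)\tilde Z\\ P_{\mathcal I}\bigl(D+(E|\Sigma|+F\Sigma)\tilde Z\bigr)\\ P_\alpha\tilde Z\end{bmatrix}.
$$

## 3 Optimization approach

### 3.1 Notation and definitions

We regard $q$ as a function of $y=(x,z,r)$ and put $Y(x)=(x,z(x),|z(x)|)$. Consider the affine space

$$S=\{y:\ G(y)=0,\ \ z=c+Zx+Mz+Lr,\ \ r_k=z_k\text{ for }k\notin K\}.$$

The *slacks* are the affine functions

$$-H_l(y)\quad(1\le l\le p),\qquad u_k^{\pm}(y)=\tfrac12(r_k\pm z_k)\quad(k\in K).$$

We list all of them as $u_j$, $j\in J$, and set $J(y)=\{j:u_j(y)=0\}$. A point of $S$ lies in $Y(\mathcal F)$ exactly when all slacks are nonnegative and at least one member of each pair $u_k^\pm$ vanishes.

A *working set* is a set $W\subset J$ containing at least one member of each pair. An index $j\in W$ is *removable* if $W\setminus\{j\}$ is again a working set. There are $3^{|K|}2^p$ working sets. They encode the signature pairs $(\sigma,\omega)$ of QCASM:

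$$-H_l\text{ belongs to }W\iff\omega_l=0,\qquad u_k^\pm\text{ belongs to }W\iff\sigma_k\ne\pm1.$$

In particular, $J(Y(x))$ encodes $(\sigma(x),\omega(x))$. Let

$$S_W=\{y\in S:\ u_j(y)=0\text{ for }j\in W\},$$

and let $T$ and $T_W$ be the linear spaces parallel to $S$ and $S_W$. On $S_W$ we have $r=\Sigma z$ and $z=\tilde c+\tilde Zx$. Thus $x$ determines $y$ there, and $\dim S_W\le n$.

For a direction $d=(\Delta x,\Delta z,\Delta r)$, we write $\Delta G$, $\Delta H$, $\Delta u_j$ for the increments along $d$.

**Lemma 3.1** *If LIKQ holds at $x\in\mathcal F$ and $y=Y(x)$, then the numbers $\nabla u_j^\top d$, $j\in J(y)$, can be prescribed arbitrarily by a choice of $d\in T$.*

*Proof* Let $\sigma=\sigma(x)$. Prescribing these numbers amounts to prescribing $P_{\mathcal I}\Delta H$, $P_\alpha\Delta z$ and $w=\Delta r-\Sigma\Delta z$, where $w_k=0$ for $k\notin K$. In view of (2), substitute $\Delta z=\tilde Z\Delta x+\tilde Lw$ and $\Delta r=\Sigma\Delta z+w$. The equation $\Delta G=0$ and the prescriptions for $P_{\mathcal I}\Delta H$ and $P_\alpha\Delta z$ become a linear system for $\Delta x$. Its matrix is $\mathcal J_\sigma$ with $|\Sigma|$ replaced by $I=|\Sigma|+P_\alpha^\top P_\alpha$. This replacement adds multiples of the last block row to the others, so the row rank is still full. $\square$

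### 3.2 Description of the algorithm

We recall the three parts of a QCASM iteration and express them through slacks. The method starts from a feasible $x$ with $(\sigma,\omega)=(\sigma(x),\omega(x))$. All arithmetic is exact.

**The direction** QCASM solves Eq. (17) of KKW, which is the following system for $\hat y$ and multipliers $\lambda,\delta,\nu$:

$$\hat y\in S_W,\qquad \nu_l=0\ \text{ if }\omega_l\neq0,\qquad \xi=0,\qquad\Sigma\eta=0.\tag{3}$$

Here

$$
\begin{aligned}
\xi&=\nabla_xq(\hat y)+A^\top\delta+D^\top\nu-\tilde Z^\top\lambda,\\
\eta&=\nabla_zq(\hat y)+(B+C\Sigma)^\top\delta+(E+F\Sigma)^\top\nu+\lambda.
\end{aligned}
$$

These are the Lagrange equations for $q$ on $S_W$, in the variables $x$ and $z_k$ with $\sigma_k\ne0$. Hence the possible $\hat y$ are the stationary points of $q$ on $S_W$. If there is none, QCASM returns ERROR.

**The step size** QCASM moves towards $\hat y$ as far as the quantities $\sigma_kz_k$ ($k\in K$, $\sigma_k\ne0$) and $-H_l$ ($\omega_l\ne0$) stay nonnegative. On $S_W$ these are the slacks outside $W$. Setting the signature entry of a blocking kink or inequality to zero adds its slack to $W$.

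**The optimality test** If $\hat y$ is reached, it remains stationary after any such addition. The test uses multipliers solving (3) at $\hat y$ for the current $(\sigma,\omega)$. Put

$$\rho=C^\top\delta+F^\top\nu-\tilde L^\top\lambda.$$

If some $\nu_l<0$, one such inequality is dropped by setting $\omega_l=-1$. Otherwise, if $\sigma_k=0$ and $\rho_k<|\eta_k|$ for some $k$, which is condition (21) of KKW, one such kink is dropped by setting $\sigma_k=-\operatorname{sgn}\eta_k$ (either sign if $\eta_k=0$). Otherwise the method stops. The next lemma merges the two tests.

**Lemma 3.2** *For a solution of (3) there are numbers $\mu_j$, $j\in W$, such that*

$$\nabla q(\hat y)^\top d=\sum_{j\in W}\mu_j\nabla u_j^\top d\qquad\text{for all }d\in T.\tag{4}$$

*The test deletes from $W$ one removable index with $\mu_j<0$, and stops if there is none.*

*Proof* Let $d\in T$ and $w=\Delta r-\Sigma\Delta z$. The terms $\delta^\top\Delta G$ and $\lambda^\top(\Delta z-\tilde Z\Delta x-\tilde Lw)$ vanish, the latter by (2). Adding them gives

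$$\nabla q(\hat y)^\top d+\nu^\top\Delta H=\xi^\top\Delta x+\eta^\top\Delta z+\rho^\top w.$$

By (3), $\xi=0$, and $\eta_k\Delta z_k+\rho_kw_k$ vanishes for $k\notin K$. For $k\in K$ it equals

$$(\rho_k+\eta_k)\Delta u_k^++(\rho_k-\eta_k)\Delta u_k^-\quad\text{if }\sigma_k=0,\qquad 2\rho_k\Delta u_k^\mp\quad\text{if }\sigma_k=\pm1.$$

This proves (4). The removable slacks are the $-H_l$ with $\omega_l=0$ and the $u_k^\pm$ with $\sigma_k=0$. Their coefficients are $\nu_l$ and $\rho_k\pm\eta_k$. Dropping kink $k$ deletes a slack with coefficient $\rho_k-|\eta_k|$, the smaller of the two. $\square$

**The overall algorithm** Every run of QCASM is therefore a run of the following loop. We write QCASM⁺ for the variant that takes a ray step in place of the error exit.

> **Algorithm 1** Start with $x\in\mathcal F$, $y=Y(x)$, $W=J(y)$, and repeat:
>
> 1. If $q$ has a stationary point $\hat y$ on $S_W$, choose one and set $d=\hat y-y$, $\bar\beta=1$. Otherwise QCASM returns ERROR, whereas QCASM⁺ sets $\bar\beta=\infty$ and chooses a *ray direction*: some $d\in T_W$ with $\nabla q(y)^\top d<0$ and $d^\top\nabla^2q\,d=0$.
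> 2. Take the largest $\beta\le\bar\beta$ for which all slacks are nonnegative at $y+\beta d$. Call $j$ *blocking* if $\nabla u_j^\top d<0$ and $u_j(y+\beta d)=0$. Add some blocking indices to $W$, at least one if $\beta<\bar\beta$. Replace $y$ by $y+\beta d$.
> 3. If $\beta=\bar\beta=1$ (a *full step*), delete from $W$ one removable index with $\mu_j<0$, or return the $x$-part of $y$ if there is none.

### 3.3 Finite convergence

**Theorem 3.3** *Suppose that $\mathcal F$ is compact and convex, that $f$ is convex on $\mathcal F$, and that LIKQ holds at every point of $\mathcal F$. For every feasible starting point and all choices in Algorithm 1, QCASM⁺ returns a global minimizer of (1) after at most $(n+1)3^{|K|}2^p$ iterations. Within the same bound, QCASM returns either a global minimizer or ERROR.*

*Proof* The two methods agree until an error occurs, so we consider QCASM⁺. The iterate $y$ always lies in $S_W$ and has nonnegative slacks. Every such point has the form $Y(x)$ with $x\in\mathcal F$, and then $q(y)=f(x)$.

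*Step 1: Descent.* By Lemma 3.1, some direction in $T_W$ increases all slacks in $J(y)\setminus W$. A short move along it gives a point

$$y^\circ=Y(x^\circ)\in S_W\quad\text{with}\quad u_j(y^\circ)>0\ \text{ for all }j\notin W.\tag{5}$$

A small ball about $y^\circ$ in $S_W$ lies in $Y(\mathcal F)$, so $q$ is convex on that ball. Hence the Hessian $R$ of $q$, reduced to $T_W$, is positive semidefinite.

Let $\gamma$ be the orthogonal projection of $\nabla q(y)$ onto $T_W$. The stationary points on $S_W$ are the points $y+d$ with $Rd=-\gamma$. For such a $d$,

$$q(y+\beta d)-q(y)=(\beta-\beta^2/2)\,\gamma^\top d,$$

and $\gamma^\top d=-d^\top Rd$ is negative unless $\gamma=0$. If there is no such $d$, the projection of $-\gamma$ onto $\ker R$ is a ray direction. Along any ray direction $q$ decreases linearly, and $\beta$ is finite because $Y(\mathcal F)$ is compact.

Thus the method is well defined and $q$ never increases. If $y$ is not stationary on $S_W$, then $\nabla q(y)^\top d<0$, and $q$ decreases strictly whenever $\beta>0$.

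*Step 2: Each full step ends at a lower value than the previous one.* Suppose a full step ends at $y$ and deletes $j$, leaving the working set $V$. By Lemma 3.1, choose $e\in T$ with $\nabla u_j^\top e=1$ and $\nabla u_i^\top e=0$ for all other $i\in J(y)$.

Consider an iteration that starts at this $y$ with $V\subset W\subset J(y)\setminus\{j\}$, as the next one does. Identity (4) from the full step gives

$$\nabla q(y)^\top v=\mu_j\nabla u_j^\top v\quad\text{for all }v\in T_W,\qquad\text{where }\mu_j<0.$$

Taking $v=e$ shows that $y$ is not stationary on $S_W$, so $\nabla q(y)^\top d<0$. Taking $v=d$ then shows $\nabla u_j^\top d>0$, so $j$ is not blocking. Hence either $\beta>0$ and $q$ decreases strictly, or $\beta=0$ and the following iteration is of the same kind. Since a full step has $\beta>0$, the claim follows.

*Step 3: Counting.* A full step taken in $S_W$ ends at the value $\min_{S_W}q$. By Step 2, each working set therefore serves for at most one full step. Any other iteration adds a slack that is not constant on $S_W$ and so lowers $\dim S_W$. At most $n$ of these occur in a row. This proves termination within the stated bound.

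*Step 4: Optimality.* Let the method stop at $y=Y(x)$ with working set $W$. Since $Y$ is Lipschitz, Taylor's formula and (4) give

$$f(\tilde x)=f(x)+\sum_{j\in W}\mu_ju_j(Y(\tilde x))+O(\|\tilde x-x\|^2)\qquad(\tilde x\in\mathcal F).\tag{6}$$

Take any $x'\in\mathcal F$, and take $x^\circ$ from (5). For $t,\varepsilon\in(0,1)$ define the feasible points

$$a_t=x+t(x^\circ-x),\qquad b_t=x+t(x'-x),\qquad x_t=(1-\varepsilon)a_t+\varepsilon b_t.$$

The segment from $y$ to $y^\circ$ lies in $S_W$ and has nonnegative slacks, so $Y(a_t)=y+t(y^\circ-y)$. Thus $f(a_t)=f(x)+O(t^2)$ by (6), and $u_j(Y(a_t))\ge t\,u_j(y^\circ)$ for $j\notin W$.

Because $\|x_t-a_t\|=\varepsilon t\|x'-x^\circ\|$ and $Y$ is Lipschitz, we can fix $\varepsilon$ so small that all slacks outside $W$ are positive at $Y(x_t)$ for every $t$. A nonremovable slack in $W$ is paired with one of these, and hence vanishes at $Y(x_t)$. The removable ones have $\mu_j\ge0$. So the sum in (6) is nonnegative at $x_t$, and convexity yields

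$$f(x)-O(t^2)\le f(x_t)\le(1-\varepsilon)f(a_t)+\varepsilon f(b_t)\le f(x)+\varepsilon t\bigl(f(x')-f(x)\bigr)+O(t^2).$$

Subtracting $f(x)$, dividing by $t$ and letting $t\downarrow0$ gives $f(x')\ge f(x)$. $\square$

KKW assert that (3) is always solvable. This is exactly what their unmodified method needs.

**Corollary 3.4** *Under the assumptions of Theorem 3.3, QCASM terminates at a global minimizer for every feasible starting point if and only if (3) is solvable for $(\sigma(x),\omega(x))$ for every $x\in\mathcal F$. This condition holds if $f$ is strictly convex on $\mathcal F$. It also holds if $q$ is bounded below on $\mathbb R^{n+s}$, for instance if its Hessian in $(x,z)$ is positive definite.*

*Proof* The first iteration shows necessity. By (5), every working set met in a run encodes $(\sigma(x^\circ),\omega(x^\circ))$ for some $x^\circ\in\mathcal F$. The condition therefore excludes ERROR, and Theorem 3.3 gives sufficiency. If $f$ is strictly convex, then $R$ in Step 1 is positive definite. If $q$ is bounded below, then no ray direction exists. In both cases Step 1 shows that (3) is solvable. $\square$

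## 4 Examples

The first example shows that the error exit cannot be omitted from the statement about QCASM.

**Example 4.1 (an unsolvable system)** Minimize $f(x)=x$ on $[-1,1]$, with $s=0$, starting at $x=0$. All assumptions of KKW's Theorem 3.6 hold. No constraint is active, so the equation $\xi=0$ reads $1=0$, and QCASM returns ERROR.

The same happens for the capped demand model in Sect. 2.1 of KKW. Take the demand $\min(3-x,1)$ at price $x\in[0,5/2]$, that is,

$$z_1=x-2,\qquad z_2=1-\tfrac12(z_1+|z_1|),\qquad q=-xz_2,\qquad K=\{1\}.$$

Then $f(x)=\max(x^2-3x,-x)$ is convex on $\mathcal F$. LIKQ holds because $\mathcal J_\sigma$ is empty or equals $(\pm1)$. At the starting point $x=1$, the space $S_W$ is a line on which $q=-x$, so QCASM returns ERROR. QCASM⁺ follows this line to the kink $x=2$, which is the minimizer.

The second example shows why Step 2 allows for $\beta=0$.

**Example 4.2 (a zero step after a drop)** Minimize the strictly convex function

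$$\tfrac12\bigl[(x_1-1)^2+(x_2+1)^2+(x_1-x_2+x_3)^2\bigr]$$

on $[0,2]^3$, starting at $(0,1,1)$. The first step heads for $(0,-1,-1)$ and is blocked at the origin by both $x_2\ge0$ and $x_3\ge0$. The smallest-index rule of KKW adds only $x_2\ge0$. The gradient at the origin is $(-1,1,0)$, so the origin is stationary on $x_1=x_2=0$, and $x_1\ge0$ is dropped. The next direction is $(1,0,-1)$, and its step length is zero.

The last example shows that convexity of $\mathcal F$ has to be part of the convexity assumption.

**Example 4.3 (a nonconvex feasible set)** Minimize $(x-1)^2$ subject to $1\le|x|\le2$. The feasible set is compact and LIKQ holds. Started at $x=-1$, both methods find the multiplier $4$ for the active inequality and stop. The global minimizer is $x=1$.

## 5 Conclusion

Written in terms of slacks, QCASM has one working set and one sign test. For convex problems with compact feasible set and LIKQ, termination and global optimality then follow from the freedom to prescribe active slacks and from identity (4). The theorem of KKW does not hold verbatim. It holds for every problem whose linear systems are solvable, and it holds under exactly the original assumptions once the error exit is replaced by a ray step.

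## References

Arnström D, Axehill D (2020) A unifying complexity certification framework for active-set methods for convex quadratic programming. arXiv:2003.07605

Griewank A, Walther A (2018) Finite convergence of an active signature method to local minima of piecewise linear functions. Optim Methods Softw. https://doi.org/10.1080/10556788.2018.1546856

Hegerhorst-Schultchen LC, Kirches C, Steinbach MC (2020) Relations between abs-normal NLPs and MPCCs. Part 1: Strong constraint qualifications. arXiv:2007.14654

Kannan A, Kreimeier T, Walther A (2025) On solving nonsmooth retail portfolio maximization problems using active signature methods. Comput Manag Sci 23(1). https://doi.org/10.1007/s10287-025-00544-3

Kreimeier T, Walther A, Griewank A (2025) Constrained piecewise linear optimization by an active signature method. In: Mathematical Optimization for Machine Learning: Proceedings of the MATH+ Thematic Einstein Semester 2023. De Gruyter, pp 93–106

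Nocedal J, Wright SJ (2006) Numerical Optimization, 2nd edn. Springer, New York
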